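\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\re}{\operatorname{Re}}
\begin{document}

\title{{\LARGE \textbf{A Square-Root Law for Moment Closure of Dissipative Reaction Networks with Dilution}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moment closure replaces the Chemical Master Equation (CME) by equations for its moments up to some order $n$. We ask how large $n$ must be for the result to be reliable over long times. We consider mass-action networks in a large volume $N$, in which every species is diluted and mass is dissipated at high concentrations. The counts need not be bounded, and no stability of equilibria is assumed. Call a closure realizable if its moments are those of a probability distribution on the counts. For bounded initial concentrations and $n_0\le n\le N$, we prove that \emph{every} realizable closure computes each fixed moment up to time $T$ with error at most $T\,\mathrm{poly}(N)\,e^{-cn^2/N}$. An explicit affine closure achieves this bound whenever it is below one. Hence, order $O(\sqrt{N\log N})$ suffices on polynomially long horizons. Conversely, if the rate equation has a linearly unstable positive equilibrium, no method predicts the means for all initial distributions from their moments up to order $c\sqrt N$. The logistic model shows that the exponent $n^2/N$ is sharp. Finally, for irreducible networks in this class with constant rates, an order $o(N)$ makes all realizable closures accurate for all time if and only if the moment of interest relaxes in time $e^{o(N)}$.
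\end{abstract}

\thispagestyle{empty} \pagestyle{empty}

\section{Introduction}

The Chemical Master Equation (CME) describes how the distribution of molecule counts evolves in a well-mixed reaction network \cite{gillespie}. With $q$ species in a volume $N$, a bounded range of concentrations contains on the order of $N^q$ states. Usually only a few statistics are wanted, such as means and variances. For nonlinear networks, however, the equation for each moment involves moments of higher order.

A moment closure of order $n$ keeps the equations up to order $n$ and supplies the missing moments through a Moment Closure Function (MCF). Common choices rest on normality \cite{whittle}, derivative matching \cite{singh}, maximum entropy \cite{smadbeck}, or a variational ansatz \cite{bronstein}. Closed systems can diverge or give unphysical values \cite{schnoerr}, so error guarantees are needed.

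Naghnaeian and Del Vecchio \cite{rmc} posed this as a worst-case problem. For bounded counts, they showed that an affine MCF minimizes the worst-case error in the missing moments. They bounded the error of the closed system by this quantity times an induced norm of that system. Their bound leaves open whether the induced norm is finite on an infinite horizon, whether the product decreases with $n$, and which order a given accuracy requires.

Other work gives partial answers. The system-size expansion estimates the error of fixed-order closures for monostable networks \cite{grima}. Semidefinite programs give bounds whose quality is known after they are computed \cite{ghusinga,kuntz,dowdy}. Discrete orthogonal polynomials underlie Galerkin methods for the CME \cite{deuflhard,engblom}. Two results in other settings are closest to ours. Bal, Ma, Zhang and Zhang \cite{bal} prove algebraic convergence on finite horizons for a class of Fourier moment closures of elliptic diffusions on the torus, under consistency, Lipschitz and small-oscillation conditions. Fawzi and Fawzi \cite{fawzi} derive convergence of linear programming bounds for spin systems from mixing properties. We know of no published bound on the order needed by general nonlinear networks when both the volume and the horizon grow.

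We give such a bound for mass-action networks in which every species is diluted and mass is dissipated at high concentrations. The volume is large and the initial concentrations are bounded. The results are as follows.

\begin{description}
\item[(a)] Every closure whose moments come from a distribution on the counts has error at most $T\,\mathrm{poly}(N)e^{-cn^2/N}$ up to time $T$, for $n_0\le n\le N$ (Theorem \ref{thm:real}). The MCF need not be continuous, and the rates may vary in time. The network may be multistable, oscillatory or chaotic.

\item[(b)] An explicit affine MCF achieves this bound whenever it is below one. For constant rates, $T$ can be replaced by the mixing time, and the closed system is then stable (Theorem \ref{thm:aff}).

\item[(c)] In the worst case over initial distributions, order $\sqrt N$ is necessary whenever the rate equation has a linearly unstable positive equilibrium. For the logistic model the exponent $n^2/N$ is optimal (Theorem \ref{thm:low}).

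\item[(d)] For irreducible networks with constant rates, the closures in (a) are all accurate for all time at some order $o(N)$ exactly when the moment of interest relaxes in subexponential time (Theorem \ref{thm:all}).
\end{description}

Part (a) is the main result. Its mechanism is a competition between two rates. Nonlinear reactions move an observable from degree $k$ to higher degrees at a rate of order $k$. The noise of dilution damps degree $k$ at a rate of order $k^2/N$. We show that this damping keeps the part of degree $n$ as small as $\mathrm{poly}(N)e^{-cn^2/N}$. All proofs are collected in the Appendix.

\section{Preliminaries}

The state space is $\X=\mathbb{Z}_{\geq 0}^q$, with unit vectors $e_i$ and $l_1$ norm $|\cdot|$. We write $a^{\pm}=\max(\pm a,0)$, and $\mu(\varphi)=\sum_x\mu(x)\varphi(x)$ for a measure $\mu$ on $\X$. The space of polynomials of total degree at most $k$ is $\Pol_k$. The volume $N$ is a positive integer.

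Reaction $j\in\{1,\dots,J\}$ consumes $\alpha_j\in\X$ and produces $\alpha_j+\gamma_j\in\X$. Its mass-action propensity is
\begin{equation*}
a_j(t,x)=\lambda_j(t)N^{1-|\alpha_j|}\prod_{i=1}^q\prod_{m=0}^{\alpha_{ji}-1}(x_i-m).
\end{equation*}
The rates $\lambda_j\ge0$ are bounded, piecewise continuous and independent of $N$. Let $l=\max_j|\alpha_j|$. The counts $S(t)$ form a Markov process with generator
\begin{equation*}
L_t\varphi(x)=\sum_j a_j(t,x)\left[\varphi(x+\gamma_j)-\varphi(x)\right],
\end{equation*}
and the CME is its forward equation. Note that $L_t\Pol_k\subset\Pol_{k+l-1}$. We drop $t$ from estimates that hold at all times. Expectations for an initial state $x$ or an initial distribution $\mu$ are $\E_x$ and $\E_\mu$. For constant rates, $P_t\varphi(x)=\E_x\varphi(S(t))$.

\begin{assumption}
\label{as:dil}For each species $i$, the network contains the reaction $X_i\to\emptyset$ with rate at least $\delta>0$.
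\end{assumption}

\begin{assumption}
\label{as:dis}There are $v\in[1,\infty)^q$, $\kappa\in(0,1/2]$ and $R\geq1$, independent of $N$ and $t$, such that the mass changes $g_j=v^T\gamma_j$ satisfy
\begin{equation*}
\sum_j a_j(t,x)g_j^+\le(1-\kappa)\sum_j a_j(t,x)g_j^-
\end{equation*}
whenever $v^Tx\geq RN$.
\end{assumption}

Assumption \ref{as:dil} models degradation, cell growth or outflow from a reactor. It excludes conserved species, and Remark \ref{rem:dil} shows that it cannot simply be dropped. Assumption \ref{as:dis} replaces the bound on the counts used in \cite{rmc}. For constant rates, it holds if reactions with two or more reactants create no mass and the first-order reactions of each species lose mass on balance. It also holds for the logistic and Schl\"ogl models.

Let $\beta=\kappa/(4\max_j|g_j|)$ and enlarge $R$ so that $R\geq1/\beta$. Then $R\ge |g_j|$ and $R\ge v_i$ for all $i,j$. Define
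\begin{align*}
Y(x)&=v^Tx/N, & \K&=\{x\in\X:Y(x)\le4R\},\\
w&=e^{-\beta N(Y-4R)^+}, & h&=w^{-1/2}.
\end{align*}
The observable $f$ is a fixed real polynomial of degree $d\ge1$ in the concentrations $x/N$. Positive constants $c$, $C$ and $n_0$ may depend on the network, on $v,\kappa,R$ and on $f$. They do not depend on $N$, $n$ or time, and they may change between occurrences. All statements are for sufficiently large $N$.

\section{Basic Setup}

The moment equations up to order $n$ are
\begin{equation}
Q_t(p)=Q_0(p)+\int_0^tQ_s(L_sp)\,ds,\qquad p\in\Pol_n.
\label{eq:mom}
\end{equation}
A \textit{realizable solution of order $n$} is a family of probability distributions $Q_t$ on $\X$ that satisfies (\ref{eq:mom}), and whose moments up to order $n+l-1$ are finite and locally integrable in $t$.

Any closure that takes the missing moments from a distribution on $\X$ with the retained moments produces a realizable solution, for as long as its solution exists. The maximum entropy closure \cite{smadbeck} is an example. Normal and log-normal closures, and feasible points of semidefinite relaxations, need not be realizable in this sense.

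\begin{proposition}
\label{prop:drift}Under Assumptions \ref{as:dil} and \ref{as:dis}, the process does not explode, and its law from any initial state is a realizable solution of every order. Moreover,
\begin{align}
LY^k&\le c_0k\,(C_0R^k-Y^k),\quad 1\le k\le N,\label{eq:Y}\\
\E_xh(S(t))&\le3h(x),\quad t\ge0,\label{eq:h}\\
\E_x(h1_{\K^c})(S(t))&\le Ce^{-cN}h(x),\quad t\geq1.\label{eq:tail}
\end{align}
The same bounds hold from any starting time.
\end{proposition}

Let $n_0\ge\max(d,\log_2C_0)$ and $n_0\le n\le N$. Call a distribution $\mu$ \textit{admissible} if $\mu(Y^n)\le(2R)^n$. This includes all distributions on $\{Y\le2R\}$. Since $R$ can be enlarged, it covers any bounded range of initial concentrations. By (\ref{eq:Y}), admissibility is preserved by the CME and by every realizable solution of order $n$. Also, every realizable solution of order $n$ that is constant in time is admissible.

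We use two worst-case errors. The first is the error of the \emph{worst} realizable closure,
\begin{equation*}
\rho_n(T)=\sup\left|Q_t(f)-\E_\mu f(S(t))\right|.
\end{equation*}
The supremum is over $t\le T$, admissible $\mu$, and realizable solutions of order $n$ on $[0,t]$ with $Q_0=\mu$ on $\Pol_n$. The second is the error of the \emph{best} method of any kind,
\begin{equation*}
\rho^o_n(T)=\inf_\phi\sup_{\mu,\;t\le T}\left|\phi(t,\mu|_{\Pol_n})-\E_\mu f(S(t))\right|.
\end{equation*}
Here $\mu$ ranges over distributions on $\{Y\le2R\}$, and $\phi$ is an arbitrary function of time and of the initial moments. One possible method solves the CME from some distribution with the given moments. Therefore $\rho_n^o(T)\le\rho_n(T)$.

\section{The Square-Root Law}

Our main result is that realizability alone forces accuracy.

\begin{theorem}
\label{thm:real}Under Assumptions \ref{as:dil} and \ref{as:dis}, for $n_0\le n\le N$ and all $T>0$,
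\begin{equation}
\rho_n(T)\le T\mathcal{E}_n,\qquad \mathcal{E}_n:=CN^{1+q/2}e^{-cn^2/N}.
\label{eq:main}
\end{equation}
\end{theorem}

Thus, for any $a>0$, an order $n=O(\sqrt{N\log N})$ gives error at most $N^{-a}$ up to time $N^a$. For large $a$, this resolves the means and variances of the counts themselves. The closed system has $O((N\log N)^{q/2})$ equations. Up to logarithms, that is the square root of the number of states in $\K$.

\subsection{An Affine Moment Closure Function}

Theorem \ref{thm:real} does not assert that a given nonlinear closure has a global solution. An affine closure always has one. Let $\Pi_{\le n}$ be the orthogonal projection onto $\Pol_n$ for the inner product
\begin{equation}
\langle\varphi,\psi\rangle=\sum_{x\in\X}\varphi(x)\overline{\psi(x)}w(x).
\label{eq:ip}
\end{equation}
Replace the expectation of each monomial of degree above $n$ by the expectation of its projection. This MCF is affine and is found by solving a linear system. It depends on the rates only through $v$, $\beta$ and $R$. The closed system, for a linear functional $\nu_t$ on $\Pol_n$, is
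\begin{equation}
\frac{d}{dt}\nu_t(p)=\nu_t(\Pi_{\le n}L_tp),\qquad\nu_0=\mu|_{\Pol_n}.
\label{eq:aff}
\end{equation}
For constant rates, let the mixing time $\tau$ be the least $t\geq1$ at which the laws of $S(t)$ from any two states of $\K$ are within $1/4$ in total variation.

\begin{theorem}
\label{thm:aff}Let Assumptions \ref{as:dil} and \ref{as:dis} hold, let $n_0\le n\le N$, and let $\mu$ be supported in $\K$. The constants in $\mathcal{E}_n$ can be chosen so that the following hold.

(i) If $T\mathcal{E}_n\le1$, then $|\nu_t(f)-\E_\mu f(S(t))|\le T\mathcal{E}_n$ for $t\le T$.

(ii) If the rates are constant and $\tau\mathcal{E}_n\le1$, then the matrix of (\ref{eq:aff}) for the moments of orders $1,\dots,n$ is Hurwitz, and
\begin{equation*}
\sup_{t\ge0}|\nu_t(f)-\E_\mu f(S(t))|\le\tau\mathcal{E}_n.
\end{equation*}
\end{theorem}

In case (ii), the induced norm of the error dynamics considered in \cite{rmc} is finite on the infinite horizon for this MCF.

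\subsection{Lower Bounds for All Methods}

For constant rates, the rate equation is $\dot z=F(z)$, with $F(z)=\sum_j\lambda_jz^{\alpha_j}\gamma_j$.

\begin{theorem}
\label{thm:low}(i) Let Assumptions \ref{as:dil} and \ref{as:dis} hold with constant rates. Suppose that $F(z)=0$ for some $z\in(0,\infty)^q$ and that $F'(z)$ has an eigenvalue with positive real part. Then, for at least one of the observables $f=x_i/N$,
\begin{equation*}
\rho_n^o(C\log N)\geq c\qquad\text{for }n\le c\sqrt N.
\end{equation*}

(ii) Consider the logistic network $X\to2X$, $X\to\emptyset$, $2X\to X$, with rates $2,1,1$, and let $f=x/N$. Then
\begin{equation*}
\rho_n^o(N^2)\geq c\,e^{-Cn^2/N}\qquad\text{for }n\le cN.
\end{equation*}
\end{theorem}

For every network in (i), the order needed for a small worst-case error on polynomial horizons is therefore $\sqrt N$, up to a factor $O(\sqrt{\log N})$. For the network in (ii) and $C\sqrt{N\log N}\le n\le cN$, we obtain
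\begin{equation*}
e^{-Cn^2/N}\le\rho_n^o(N^2)\le\rho_n(N^2)\le e^{-cn^2/N}.
\end{equation*}
So the best method and the worst realizable closure differ only by a constant factor in the exponent. These lower bounds are worst-case over initial distributions. A lower order may suffice for a particular initial state.

\begin{remark}
\label{rem:dil}Without dilution, an order proportional to $N$ can be necessary. Consider the following variant of the exact majority protocol \cite{draief}, with unit rates:
\begin{gather*}
X_1+X_2\to\emptyset,\qquad X_1+X_3\to X_1+X_4,\\
X_2+X_4\to X_2+X_3.
\end{gather*}
Assumption \ref{as:dis} holds with all $v_i=1$. Start from $(i,N-i,N,0)$ with $N$ odd. Annihilation ends after a mean time of at most $\sum_{k\ge1}N/(k(k+1))=N$. Afterwards, the surviving species converts each of its substrate molecules at rate at least $1/N$. Hence $\E S_4(N^2)/N=1_{\{i>N/2\}}+O(1/N)$. Approximating this step function within $1/3$ on $\{0,\dots,N\}$ requires degree at least $cN$ \cite{paturi}. The duality (\ref{eq:dual}) below gives $\rho_n^o(N^2)\geq1/4$ for $f=x_4/N$ and $n<cN$.
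\end{remark}

\subsection{Error Quantification for All Time}

Suppose now that the rates are constant and that the process is irreducible on $\X$. By (\ref{eq:h}), it is ergodic with a stationary distribution $\pi$, we have $\pi(h)\le3$, and $P_tf\to\pi(f)$ pointwise. Define the relaxation time $\tau_f(\varepsilon)$ as the least $T\ge1$ such that
\begin{equation*}
|P_tf(x)-\pi(f)|\le\varepsilon\quad\text{for all }x\in\K,\ t\geq T.
\end{equation*}

\begin{theorem}
\label{thm:all}Let Assumptions \ref{as:dil} and \ref{as:dis} hold for an irreducible network with constant rates. Let $n_0\le n\le N$ and $0<\varepsilon<1$. With $C$ independent of $\varepsilon$:

(i) If $n\geq C\sqrt{N\log(N\tau_f(\varepsilon)/\varepsilon)}$, then $\rho_n(\infty)\le3\varepsilon$.

(ii) If $\rho_n(\infty)\le\varepsilon$, then $\tau_f(2\varepsilon)\le\varepsilon^{-2}(eN/n)^{Cn}$.

Consequently, the following are equivalent as $N\to\infty$:
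\begin{itemize}
\item for each $\varepsilon$, there are orders $n_0\le n=o(N)$ with $\rho_n(\infty)\le\varepsilon$;
\item for each $\varepsilon$, $\log\tau_f(\varepsilon)=o(N)$.
\end{itemize}
\end{theorem}

In particular, if $f$ relaxes in polynomial time, every realizable closure of order $C\sqrt{N\log N}$ is accurate for as long as it exists, and so is each of its equilibria. Part (ii) holds because, after a time $(eN/n)^{Cn}$, the transient distribution is close to an exact solution of the stationary moment equations of order $n$.

\section{Conclusion}

For dissipative mass-action networks in which every species is diluted, the moment equations up to order $O(\sqrt{N\log N})$ determine the low-order moments over polynomially long times. Any realizable closure recovers them, and so does one explicit affine closure. In the worst case, this order is optimal up to the logarithm as soon as there is a linearly unstable positive equilibrium. For irreducible networks with constant rates, the relaxation time decides whether a sublinear order works for all time. The results are asymptotic in $N$, and we have not optimized the constants. Networks with conserved species are not covered.

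\section*{APPENDIX}

\subsection*{Proof of Proposition \protect\ref{prop:drift}}

For $0\le b\le\beta$ we have $|bg_j|\le\kappa/4$, so $e^{bg_j}-1\le bg_j+\kappa b|g_j|/4$. Let $A^\pm=\sum_ja_jg_j^\pm$. Dilution gives $A^-\geq\delta NY$. On $\{Y\geq R\}$, Assumption \ref{as:dis} therefore yields
\begin{equation}
\sum_ja_j(e^{bg_j}-1)\le-\tfrac12\kappa bA^-\le-c_0bNY,
\label{eq:drift}
\end{equation}
with $c_0=\kappa\delta/2$.

For $Y\geq R$, use $(1+g_j/(NY))^k\le e^{bg_j}$ with $b=k/(NY)\le\beta$. This gives $LY^k\le-c_0kY^k$. For $Y<R$, the total propensity is at most $CN$, and a jump increases $Y^k$ by at most $CkR^k/N$. This proves (\ref{eq:Y}).

Let $\tilde h=e^{\beta N(Y-4R)/2}$. Apply (\ref{eq:drift}) with $b=\beta/2$ on $\{Y\geq R\}$, and use $\tilde h\le e^{-3N/2}$ elsewhere. Since $\beta R\ge1$, we get
\begin{equation*}
L\tilde h\le\tfrac12c_0N(e^{-N}-\tilde h).
\end{equation*}
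The usual stopping argument \cite{meyn} gives non-explosion and
\begin{equation*}
\E_x\tilde h(S(t))\le e^{-c_0Nt/2}\tilde h(x)+e^{-N}.
\end{equation*}
It also makes polynomials of the stopped process uniformly integrable, which proves (\ref{eq:mom}) at every order. Finally, $\tilde h\le h\le1+\tilde h$, and $h=\tilde h$ outside $\K$. This gives (\ref{eq:h}) and (\ref{eq:tail}).

\subsection*{Polynomial Estimates}

Assumptions \ref{as:dil} and \ref{as:dis} hold throughout this subsection, and polynomials may be complex. Let $\|\cdot\|$ be the norm of (\ref{eq:ip}), and set
\begin{equation*}
\|\varphi\|_h=\sup_x\frac{|\varphi(x)|}{h(x)},\qquad[\varphi]=\inf_{a\text{ constant}}\|\varphi-a\|_h.
\end{equation*}
Let $H_k$ be the orthogonal complement of $\Pol_{k-1}$ in $\Pol_k$, with orthogonal projection $\Pi_k$. Write $\Pi_{>b}=\sum_{k>b}\Pi_k$. Define
\begin{align*}
D(p)={}&\sum_xw(x)\sum_ix_i|p(x)-p(x-e_i)|^2\\
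&+N\sum_{x\notin\K}w(x)Y(x)|p(x)|^2.
\end{align*}

\begin{lemma}
\label{lem:ext}Let $p\in\Pol_k$, $x,y\in\X$, and let $k,b\ge1$ be integers. Then
\begin{equation}
|p(x)|\le\Big(2eq\big(1+\tfrac{|x-y|}{kb}\big)\Big)^k\max_{\alpha\in\X,\,|\alpha|\le k}|p(y+b\alpha)|.
\label{eq:newton}
\end{equation}
In particular, for $k\le N$,
\begin{equation}
|p|\le(4eq(1+Y))^k\max_\K|p|.
\label{eq:ext}
\end{equation}
\end{lemma}

\begin{proof}
Let $z=(x-y)/b$. Newton's formula writes $p(x)$ as the sum over $|\alpha|\le k$ of $\prod_i\binom{z_i}{\alpha_i}$ times the forward difference of order $\alpha$ and step $b$ at $y$. Each difference is at most $2^k$ times the maximum in (\ref{eq:newton}). Also $|\binom{z_i}{\alpha_i}|\le(|z_i|+k)^{\alpha_i}/\alpha_i!$. The absolute values of the coefficients thus sum to at most
\begin{equation*}
\sum_{m\le k}\frac{(|z|+qk)^m}{m!}\le e^k(q+|z|/k)^k.
\end{equation*}
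For (\ref{eq:ext}), take $y=0$ and $b=\lfloor N/k\rfloor$. Then $kb\geq N/2$, and the nodes lie in $\K$.
\end{proof}

The next lemma bounds the rate at which the degree increases.

\begin{lemma}
\label{lem:block}For $p\in\Pol_N$, $k\le N$ and $m\geq1$,
\begin{gather}
\re\langle Lp,p\rangle\le C\|p\|^2-cD(p),\label{eq:energy}\\
\|p\|\le CN^{q/2}\|p\|_h,\label{eq:norms}\\
\|\Pi_{k+m}L\Pi_k\|\le Ck.\label{eq:raise}
\end{gather}
\end{lemma}

\begin{proof}
\textit{Step 1: an energy inequality.} We have the identity
\begin{equation}
2\re(\bar pLp)=L|p|^2-\sum_ja_j|p(\cdot+\gamma_j)-p|^2.
\label{eq:carre}
\end{equation}
Moreover, $\sum_xwL|p|^2=\sum_x|p|^2L^*w$, where
\begin{equation*}
L^*w(x)=\sum_j\left[(a_jw)(x-\gamma_j)-(a_jw)(x)\right],
\end{equation*}
and $a_jw$ is taken to be zero outside $\X$. When $x-\gamma_j\in\X$, the mass-action form gives
\begin{equation*}
a_j(x-\gamma_j)\le a_j(x)+C(1+Y(x))^{l-1}.
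\end{equation*}
The ratio $w(x-\gamma_j)/w(x)$ is at most $1$ for $x\in\K$, and at most $e^{\beta g_j}$ otherwise. By (\ref{eq:drift}),
\begin{equation*}
L^*w/w\le C(1+Y)^{l-1}-c_0\beta NY1_{\K^c}.
\end{equation*}
Sum (\ref{eq:carre}) against $w$ and keep only the dilution reactions in its last term. This gives, for every polynomial $p$,
\begin{equation}
\re\langle Lp,p\rangle\le C\langle(1+Y)^{l-1}p,p\rangle-cD(p).
\label{eq:en0}
\end{equation}

\textit{Step 2: auxiliary linear networks.} Let $\Delta_ip=p(\cdot+e_i)-p$. Let $G_0$ be the generator of pure dilution at unit rates, and let $G_i=G_0+\frac{N}{2v_i}\Delta_i$ for $1\le i\le q$. These networks satisfy both assumptions with the same $v,\kappa,R$. Their mass changes are at most $\max_j|g_j|$ in size, so (\ref{eq:drift}) holds for them with the same $\beta$. Step 1, with $l=1$, gives
\begin{equation}
\re\langle G_ip,p\rangle\le C\|p\|^2-cD(p),\qquad0\le i\le q.
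\label{eq:G}
\end{equation}
For $p\in\Pol_k$ we have $G_ip+kp\in\Pol_{k-1}$. Hence $\langle G_ip,p\rangle=-k\|p\|^2$ on $H_k$.

\textit{Step 3: multiplication.} By Step 2, $D(p)\le C(k+1)\|p\|^2$ on $H_k$. So, for $p\in H_k$ and $k\le3N$,
\begin{equation*}
\langle Yp,p\rangle\le4R\|p\|^2+D(p)/N\le C\|p\|^2.
\end{equation*}
Since $0\le x_i/N\le Y$, the Cauchy--Schwarz inequality gives $\|\Pi_{k'}(x_i/N)\Pi_k\|\le C$ for $k,k'\le3N$. These blocks vanish for $|k-k'|>1$. Thus multiplication by a polynomial in $x/N$ with bounded degree and coefficients has norm at most $C$ on $\Pol_{2N}$. In particular, $\|a_jp\|\le CN\|p\|$ there, and (\ref{eq:en0}) implies (\ref{eq:energy}).

Also $\|Yp\|\le C\|p\|$. At least three quarters of $\|p\|^2$ therefore comes from the set $\{Y\le2C\}$, which has $O(N^q)$ points. This proves (\ref{eq:norms}).

\textit{Step 4: differences.} By (\ref{eq:G}), the Hermitian form
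\begin{equation*}
2C\langle p,p'\rangle-\langle G_ip,p'\rangle-\langle p,G_ip'\rangle
\end{equation*}
is positive semidefinite. It equals $2(C+k)\|p\|^2$ for $p=p'\in H_k$. It equals $-\langle G_ip,p'\rangle$ for $p\in H_k$ and $p'\in H_{k'}$ with $k'<k$. The Cauchy--Schwarz inequality gives $\|\Pi_{k'}G_i\Pi_k\|\le Ck$. Subtracting $G_0$, we obtain
\begin{equation}
\|\Pi_{k'}\Delta_i\Pi_k\|\le Ck/N,\qquad k'<k.
\label{eq:delta}
\end{equation}
These blocks vanish for $k'\geq k$.

On polynomials, translation by $\gamma_j$ is $T_j=\prod_i(I+\Delta_i)^{\gamma_{ji}}$, and the binomial series terminate. Let $k-l\le k'<k\le N$. Only terms with between one and $l$ differences contribute to $\Pi_{k'}(T_j-I)\Pi_k$. This block is thus a sum of a bounded number of products of the blocks (\ref{eq:delta}), so its norm is at most $Ck/N$. Finally,
\begin{equation*}
\Pi_{k+m}L\Pi_k=\sum_j\sum_{k'=k+m-l}^{k-1}\Pi_{k+m}a_j\Pi_{k'}(T_j-I)\Pi_k,
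\end{equation*}
with $\Pi_{k'}=0$ for $k'<0$. Step 3 now gives (\ref{eq:raise}).
\end{proof}

Next we show that dilution damps high degrees.

\begin{lemma}
\label{lem:jack}For $p\in\Pol_N$ and real $1\le b\le N$,
\begin{equation*}
\|\Pi_{>b}p\|^2\le\frac{CN}{b^2}\left(D(p)+\|p\|^2\right).
\end{equation*}
\end{lemma}

\begin{proof}
Let $U=AN$, where the integer $A\geq4R$ is chosen below. The box $B=\{0,\dots,U\}^q$ contains $\K$. On $\{0,\dots,U\}$ with the counting measure, consider the form
\begin{equation*}
\sum_{x=1}^Ux(U+1-x)|\varphi(x)-\varphi(x-1)|^2.
\end{equation*}
Its symmetric operator maps $x^k$ to $k(k+1)x^k$ plus lower terms. So its eigenfunctions are polynomials of degrees $k=0,\dots,U$, the classical discrete Chebyshev polynomials, with eigenvalues $k(k+1)$.

Expand $\varphi=p1_\K$ on $B$ in products of these polynomials. Let $p_0$ be the part of total degree at most $b$. Every discarded term has $\sum_ik_i(k_i+1)\geq b^2/q$. Hence
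\begin{equation*}
\sum_B|\varphi-p_0|^2\le\frac{qU}{b^2}\sum_{x\in B}\sum_ix_i|\varphi(x)-\varphi(x-e_i)|^2.
\end{equation*}
The double sum is at most $CD(p)$. Indeed, edges inside $\K$ have $w=1$, and edges outside $\K$ contribute nothing. On the other edges, $x\notin\K$ and $x-e_i\in\K$. There $w(x)\geq e^{-1}$, and the summand is at most
\begin{equation*}
2x_i|p(x)-p(x-e_i)|^2+2NY(x)|p(x)|^2.
\end{equation*}

By orthogonality, $\max_\K|p_0|^2\le\sum_B|\varphi|^2\le\|p\|^2$. Outside $B$ we have $Y>A$. For a large constant $A$, (\ref{eq:ext}) then gives
\begin{equation*}
|p_0|^2w\le(4eq(1+Y))^{2N}w\|p\|^2\le e^{-\beta NY/2}\|p\|^2.
\end{equation*}
The sum of this over $B^c$ is at most $C\|p\|^2/N$. Also $\|p1_{\K^c}\|^2\le D(p)/N$. The lemma follows from $1/N\le N/b^2$ and $\|\Pi_{>b}p\|\le\|p-p_0\|$.
\end{proof}

We now construct polynomial approximate solutions of the backward equation. Fix $t>0$. For $0\le\sigma\le t$, let $u(\sigma)\in\Pol_n$ and its residual $r(\sigma)$ satisfy
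\begin{equation}
\dot u=\Pi_{\le n}L_{t-\sigma}u,\qquad r=\Pi_{>n}L_{t-\sigma}u.
\label{eq:u}
\end{equation}
Let $Q$ be a realizable solution of order at least $n$ on $[t-\sigma,t]$. Differentiating $s\mapsto Q_{t-s}(u(s))$ gives
\begin{equation}
Q_t(u(0))-Q_{t-\sigma}(u(\sigma))=\int_0^\sigma Q_{t-s}(r(s))\,ds.
\label{eq:duh}
\end{equation}

The next lemma is the key estimate. It uses exponential weights that grow in time, as in the Gevrey estimates of Foias and Temam \cite{foias}. An averaging argument removes the need to estimate the blocks of $L$ that lower the degree.

\begin{lemma}
\label{lem:key}Let $n_0\le n\le N$. There is $\eta_n=CN^{1+q/2}e^{-cn^2/N}$ such that
\begin{equation}
\|r(\sigma)\|_h\le\eta_n\,[u((\sigma-1)^+)].
\label{eq:res}
\end{equation}
This holds for $\sigma\ge1$ with any $u(0)\in\Pol_n$, and for all $\sigma$ if $u(0)=f$. If $u(0)=f$ and $6t\eta_n\le1$, then
\begin{equation}
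\int_0^t\|r(\sigma)\|_h\,d\sigma\le Ct\eta_n.
\label{eq:int}
\end{equation}
\end{lemma}

\begin{proof}
\textit{Step 1: averaging.} On $\Pol_n$, define
\begin{equation*}
A=\Pi_{\le n}L,\quad\Lambda=\sum_kk\Pi_k,\quad A_m=\sum_k\Pi_{k+m}A\Pi_k,
\end{equation*}
for $m\in\mathbb{Z}$. Write $\re A=(A+A^*)/2$. By (\ref{eq:energy}) and Lemma \ref{lem:jack}, there is $c_1\in(0,1]$ such that, for all $1\le b\le N$,
\begin{equation*}
\re A\preceq Z:=CI-c_1\frac{b^2}{N}\Pi_{>b}.
\end{equation*}
For real $\omega$, the unitary operator $e^{\mathrm{i}\omega\Lambda}$ commutes with $Z$. Conjugating by it gives $\re\sum_me^{\mathrm{i}m\omega}A_m\preceq Z$. Average over $\omega$ against the Poisson kernel $\sum_me^{-\vartheta|m|}e^{\mathrm{i}m\omega}$, where $\vartheta>0$. This kernel is positive and has mean one, so
\begin{equation*}
\re\sum_me^{-\vartheta|m|}A_m\preceq Z.
\end{equation*}
On the other hand, $A_m=0$ for $m\ge l$, and therefore
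\begin{equation*}
e^{\vartheta\Lambda}Ae^{-\vartheta\Lambda}=\sum_me^{-\vartheta|m|}A_m+\sum_{m=1}^{l-1}2\sinh(m\vartheta)A_m.
\end{equation*}
By (\ref{eq:raise}), $|\langle A_mp,p\rangle|\le C\langle\Lambda p,p\rangle$ for $m\geq1$. Hence, for $0\le\vartheta\le1$,
\begin{equation}
\re(e^{\vartheta\Lambda}Ae^{-\vartheta\Lambda})\preceq Z+C_1\vartheta\Lambda.
\label{eq:conj}
\end{equation}

\textit{Step 2: growing weights.} Set
\begin{equation*}
C_2=C_1+1,\qquad b=\frac{n}{2C_2},\qquad\theta=\frac{c_1b^2}{C_2nN}\le1.
\end{equation*}
We have $b\ge1$ for large $n_0$. Let $\vartheta(\sigma)\in[0,\theta]$ satisfy $0\le\dot\vartheta\le\theta$, and put $y=e^{\vartheta\Lambda}u$. By (\ref{eq:conj}),
\begin{equation*}
\frac12\frac{d}{d\sigma}\|y\|^2\le\langle(Z+C_2\theta\Lambda)y,y\rangle\le\Big(C+\frac{\theta n}{2}\Big)\|y\|^2.
\end{equation*}
The last step uses $C_2\theta k\le\theta n/2$ for $k\le b$, and $C_2\theta k\le c_1b^2/N$ for $b<k\le n$.

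For $\sigma\geq1$, let $\vartheta$ rise linearly from $0$ to $\theta$ on $[\sigma-1,\sigma]$. For $\sigma<1$ and $u(0)\in\Pol_d$, keep $\vartheta=\theta$ and use $\|e^{\theta\Lambda}u(0)\|\le e^d\|u(0)\|$. In both cases,
\begin{equation*}
\|e^{\theta\Lambda}u(\sigma)\|\le Ce^{\theta n/2}\|u((\sigma-1)^+)\|.
\end{equation*}
Only the components of $u$ of degree above $n-l$ contribute to $r$. By (\ref{eq:raise}),
\begin{align*}
\|r(\sigma)\|_h\le\|r(\sigma)\|&\le Cne^{-\theta n}\|e^{\theta\Lambda}u(\sigma)\|\\
&\le CNe^{-\theta n/2}\|u((\sigma-1)^+)\|.
\end{align*}
Here $\theta n/2=cn^2/N$. Subtracting a constant from $u$ gives another solution of (\ref{eq:u}) with the same residual. So (\ref{eq:norms}) yields (\ref{eq:res}).

\textit{Step 3: long times.} Let $u(0)=f$. Apply (\ref{eq:duh}) to the process started from an arbitrary state at time $t-\sigma$. By (\ref{eq:h}) and (\ref{eq:res}),
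\begin{equation*}
\|u(\sigma)\|_h\le3\|f\|_h+3t\eta_n\sup_{s\le t}\|u(s)\|_h.
\end{equation*}
If $6t\eta_n\le1$, the supremum is at most $6\|f\|_h\le C$. Then (\ref{eq:res}) gives (\ref{eq:int}).
\end{proof}

From here on, all functions are real.

\subsection*{Proof of Theorem \protect\ref{thm:real}}

Choose $C_3\ge1$ so that $4eq(1+Y)\le(Y/(2R))^{C_3}$ for $Y\geq4R$. Let $n'=\lfloor n/(2C_3)\rfloor$. For large $n_0$, Lemma \ref{lem:key} applies at order $n'$, and $C_3(n'+l)\le n$. By (\ref{eq:ext}), every $p\in\Pol_{n'+l}$ satisfies
\begin{equation*}
|p|\le\big(1+(Y/(2R))^n\big)\max_\K|p|.
\end{equation*}
Hence $\mu'(|p|)\le2\|p\|_h$ for every admissible $\mu'$.

Let $Q$, $\mu$ and $t$ be as in the definition of $\rho_n(T)$. Solve (\ref{eq:u}) at order $n'$ with $u(0)=f$. Apply (\ref{eq:duh}) with $\sigma=t$ to $Q$. Apply it also to the process from each state, and average over $\mu$. Both families of distributions stay admissible, and $Q_0(u(t))=\mu(u(t))$. Subtracting gives
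\begin{equation*}
|Q_t(f)-\E_\mu f(S(t))|\le4\int_0^t\|r(s)\|_h\,ds.
\end{equation*}
If $6t\eta_{n'}\le1$, this is at most $Ct\eta_{n'}$ by (\ref{eq:int}). Otherwise, admissibility bounds the left side by $C\le6Ct\eta_{n'}$. Since $n'\geq cn$, (\ref{eq:main}) follows.

\subsection*{Proof of Theorem \protect\ref{thm:aff}}

Solve (\ref{eq:u}) with $u(0)=f$. Then $\nu_s(u(t-s))$ is constant in $s$, so $\nu_t(f)=\mu(u(t))$. By (\ref{eq:duh}) and (\ref{eq:h}),
\begin{equation}
|\nu_t(f)-\E_\mu f(S(t))|\le3\int_0^t\|r(s)\|_h\,ds.
\label{eq:afferr}
\end{equation}
Choose $\mathcal{E}_n$ to be at least a large multiple of $\eta_n$. Then (\ref{eq:int}) gives (i).

For (ii), we first prove a contraction of Harris type. Let $|\varphi|\le h$. By the definition of $\tau$, the function $P_\tau(\varphi1_\K)$ is within $1/4$ of a constant $a\in[-1,1]$ on $\K$. By (\ref{eq:tail}) and (\ref{eq:h}), $|P_\tau\varphi-a|$ is at most $1/4+Ce^{-cN}$ on $\K$, and at most $4h$ everywhere. Another use of (\ref{eq:tail}) gives $|P_{\tau+1}\varphi-a|\le h/2$. Iterating, and using (\ref{eq:h}) and $\tau\ge1$, we get
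\begin{equation*}
[P_s\varphi]\le6\cdot2^{-s/(2\tau)}[\varphi].
\end{equation*}

For constant rates, $u$ is defined for all $\sigma\ge0$, and (\ref{eq:duh}) reads
\begin{equation*}
u(\sigma)=P_\sigma u(0)-\int_0^\sigma P_{\sigma-s}r(s)\,ds.
\end{equation*}
Let $M=\sup_{\sigma\le t}2^{\sigma/(4\tau)}[u(\sigma)]$. By (\ref{eq:res}),
\begin{equation}
M\le6[f]+70\tau\eta_nM.
\label{eq:gain}
\end{equation}
If $140\tau\eta_n\le1$, then $M\le12[f]$ for every $t$. Hence $\int_0^\infty\|r\|_h\,ds\le C\tau\eta_n$, and (\ref{eq:afferr}) gives the error bound.

For arbitrary $u(0)\in\Pol_n$, estimate the integral over $s\le1$ separately. This replaces $6[f]$ in (\ref{eq:gain}) by a finite number independent of $t$. So $[u(\sigma)]$ again decays exponentially. Thus $\Pi_{\le n}L$ is Hurwitz on $\Pol_n$ modulo constants. The matrix of (\ref{eq:aff}) is the transpose of this operator.

\subsection*{Proof of Theorem \protect\ref{thm:low}}

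Let $\varphi(x)=\E_xf(S(T))$. The duality argument of \cite{rmc} gives
\begin{equation}
\rho_n^o(T)\geq E:=\min_{p\in\Pol_n}\max_{Y\le2R}|\varphi-p|.
\label{eq:dual}
\end{equation}
Indeed, if $E>0$, some signed measure on $\{Y\le2R\}$ of $l_1$ norm one annihilates $\Pol_n$ and integrates $\varphi$ to $E$. Twice its positive part and twice its negative part are probability distributions. They agree on $\Pol_n$, and their averages of $\varphi$ differ by $2E$. Below, $p$ is a minimizer in (\ref{eq:dual}).

We use the theorem of Coppersmith and Rivlin \cite{cr}. If a univariate polynomial of degree at most $n\le M$ is bounded by $1$ at the integers $0,\dots,M$, then it is bounded by $Ce^{Cn^2/M}$ on $[0,M]$, with an absolute constant $C$.

\textit{Part (i).} Letting $N\to\infty$ in Assumption \ref{as:dis} shows that $v^TF<0$ at concentrations of mass above $R$. Hence $v^Tz\le R$. Let $A=F'(z)$, and let $\omega>0$ be the largest real part of its eigenvalues. For some integer $k\ge0$, the norm of $e^{tA}$ is comparable to $\chi(t)=(1+t)^ke^{\omega t}$. Take a small $\epsilon>0$, and define $T\le C\log N$ by $\chi(T)=\epsilon^4\sqrt N$. Until $\epsilon$ is fixed, the constants do not depend on it.

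Let $\xi_t=S(t)/N-z$, and start from a state with $|\xi_0|\le\epsilon^{-3}/\sqrt N$. Up to the first time at which $|\xi_t|\ge1$,
\begin{equation*}
\xi_t=\xi_0+\int_0^t\big(A\xi_s+O(|\xi_s|^2+1/N)\big)ds+M_t,
\end{equation*}
where the stopped martingale $M$ has $\E|M_t|^2\le Ct/N$. Doob's inequality, summed over unit intervals, gives $\E\sup_te^{-\omega t}|M_t|^2\le C/N$. So, outside an event of probability $C\epsilon^4$,
\begin{equation*}
|M_t|\le\epsilon^{-2}e^{\omega t/2}/\sqrt N\quad\text{for all }t.
\end{equation*}
Put $\bar\chi=\chi/\chi(T)$, so that $|e^{tA}\xi_0|\le C_4\epsilon\bar\chi(t)$. Outside the exceptional event, variation of constants for $\xi-M$ gives
\begin{equation*}
|\xi_t-e^{tA}\xi_0|\le C\epsilon^2\bar\chi(t)+C\int_0^t\chi(t-s)|\xi_s|^2ds.
\end{equation*}
Suppose that $t\le T$ and $|\xi_s|\le2C_4\epsilon\bar\chi(s)$ for all $s<t$. Since $\bar\chi(s)\le\bar\chi(t)e^{-\omega(t-s)}$ and $\bar\chi(t)\le1$, the right side is at most $C\epsilon^2\bar\chi(t)$. For small $\epsilon$, it follows that $|\xi_t|<2C_4\epsilon\bar\chi(t)<1$. By right continuity, this bound holds on all of $[0,T]$.

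By (\ref{eq:Y}), $\E|\xi_T|^2\le C$. The exceptional event thus contributes at most $C\epsilon^2$ to the mean, and
\begin{equation*}
|\E\xi_T-e^{TA}\xi_0|\le C\epsilon^2.
\end{equation*}
For two suitable initial states $x,x'$ in the allowed ball, the vectors $e^{TA}\xi_0$ differ by at least $c\epsilon$. Now fix $\epsilon$ small enough. For some $f=x_i/N$ we obtain
\begin{equation*}
|\varphi(x)-\varphi(x')|\geq c_2,\qquad|x-x'|\le C\sqrt N.
\end{equation*}

The function $\varphi$ is bounded by a constant on $\{Y\le2R\}$, and hence so is $p$. This set contains a lattice cube of side proportional to $N$, centered within $O(1)$ of $Nz$. For $n\le\sqrt N$, apply \cite{cr} in each coordinate in turn. It bounds $p$ by $C$ on the real cube. Bernstein's inequality then gives $|\nabla p|\le Cn/N$ on the concentric cube of half the side. So $|p(x)-p(x')|\le Cn/\sqrt N\le c_2/2$ when $n\le c\sqrt N$. Therefore $E\geq c_2/4$.

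\textit{Part (ii).} Both assumptions hold, with $v=1$, $\kappa=1/2$ and $R=8$. Let $T=N^2$, $\varrho=9/10$ and $V(x)=\varrho^x$. Then
\begin{equation*}
LV=xV\Big(\frac{1+(x-1)/N}{9}-\frac15\Big)\le-\frac{xV}{180}+C\varrho^{0.7N},
\end{equation*}
as one sees by treating $x\le3N/4$ and $x>3N/4$ separately. Since $0$ is absorbing, $V_1=V1_{\{x\geq1\}}$ satisfies $LV_1\le-V_1/180+C\varrho^{0.7N}$. From the initial state $x$, we get
\begin{align*}
\Pr(S(t)=0)&\le\varrho^x+Ct\varrho^{0.7N},\\
\Pr(1\le S(t)\le\tfrac{2N}{3})&\le\varrho^{-2N/3}\big(e^{-t/180}+C\varrho^{0.7N}\big).
\end{align*}
So $\Pr(S(t)\le2N/3)\le Ce^{-cx}$ for $0\le x\le N$ and $T/2\le t\le T$. In particular, $\varphi(N)\geq1/2$, while $\varphi(0)=0$.

Run copies $S\le S'$ from $x$ and $N$, independently until they meet and together afterwards. Let $W=(S'-S)/N$. Then $\E W^2\le C$ by (\ref{eq:Y}). On $[T/2,T]$,
\begin{align*}
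\frac{d}{dt}\E W&=\E\Big[W\Big(1-\frac{S+S'-1}{N}\Big)\Big]\\
&\le-\tfrac14\E W+3\E[W1_{\{S\le2N/3\}}]\\
&\le-\tfrac14\E W+Ce^{-cx}.
\end{align*}
Therefore $|\varphi(N)-\varphi(x)|\le Ce^{-c_3x}$ for $0\le x\le N$.

The last step follows the polynomial argument of \cite{bcwz}. Let $x_0\le N/2$ be a positive integer, and let $n\le N/2$. At the integers of $[x_0,N]$, we have $|p-\varphi(N)|\le E+Ce^{-c_3x_0}$. Extend this bound to the real interval by \cite{cr}. By the extremal property of Chebyshev polynomials, extrapolation to $0$ costs a further factor of at most $\exp(n\sqrt{8x_0/N})$. Since $n\sqrt{8x_0/N}\le c_3x_0/2+Cn^2/N$,
\begin{equation*}
\tfrac12-E\le Ce^{Cn^2/N+c_3x_0/2}\left(E+e^{-c_3x_0}\right).
\end{equation*}
Take $x_0=\lceil C_5(1+n^2/N)\rceil$, with $C_5$ so large that the second term on the right contributes at most $1/4$. We have $x_0\le N/2$ for $n\le cN$. It follows that $E\geq ce^{-Cn^2/N}$.

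\subsection*{Proof of Theorem \protect\ref{thm:all}}

\textit{Part (i).} Let $T=\tau_f(\varepsilon)$. By (\ref{eq:Y}), $|P_Tf-\pi(f)|\le C(1+Y^d)$. Outside $\K$, this is at most $C(Y/(4R))^n$. So every admissible $\mu'$ satisfies
\begin{equation*}
|\mu'(P_Tf)-\pi(f)|\le\varepsilon+C2^{-n}.
\end{equation*}
For $t>T$, apply this to $Q_{t-T}$ and to the true law at time $t-T$. Restarting $Q$ at that time gives $|Q_t(f)-Q_{t-T}(P_Tf)|\le\rho_n(T)$. Hence
\begin{equation*}
\rho_n(\infty)\le\rho_n(T)+2\varepsilon+C2^{-n}.
\end{equation*}
Theorem \ref{thm:real} and $n\geq n^2/N$ complete the proof of (i).

\textit{Part (ii).} Write $\Gamma$ for any quantity of the form $(eN/n)^{Cn}$. It absorbs factors $C^n$ and fixed powers of $N$.

\textit{Step 1: a lower bound on $\pi$.} Since $\pi(Y)\le C$, some state $x^*$ has $Y(x^*)\le C$ and $\pi(x^*)\geq cN^{-q}$. For each $i$, irreducibility gives a fixed sequence of reactions from $0$ to $e_i$. The same sequence leads from any state $y$ to $y+e_i$. Suppose that $Y(y)\le C$ and that all coordinates of $y$ are at least $k-1$, where $1\le k\le N$. Then each reaction in the sequence has propensity at least $cN(k/N)^l$, and the total propensities are at most $CN$. The stationary balance equations give
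\begin{equation*}
\pi(y+e_i)\geq\big(k/(eN)\big)^C\pi(y).
\end{equation*}
Starting from $x^*$, raise every coordinate by one in each of the rounds $k=1,\dots,n$. Call the resulting state $y$. Make at most $n$ further moves with $k=n$. Since $n!\geq(n/e)^n$,
\begin{equation}
\pi(y+\alpha)\geq1/\Gamma\qquad\text{for }\alpha\in\X,\ |\alpha|\le n.
\label{eq:pi}
\end{equation}

\textit{Step 2: $Lp$ controls $p$.} Let $p\in\Pol_n$ with $p(y)=0$, and let $M$ be the maximum of $|p|$ over the states in (\ref{eq:pi}). By (\ref{eq:newton}) with $b=1$,
\begin{equation*}
|p|\le\Gamma M(1+Y)^n,\qquad|Lp|\le\Gamma M(1+Y)^{n+l}.
\end{equation*}
Also $(1+Y)^k\le C^kh$ for $k\le4N$. Since $\pi(Lp^2)=0$, identity (\ref{eq:carre}) gives
\begin{align*}
\pi\Big(\sum_ja_j(p(\cdot+\gamma_j)-p)^2\Big)&\le2\pi(p^2|Lp|)^{1/2}\pi(|Lp|)^{1/2}\\
&\le\Gamma M^{3/2}\pi(|Lp|)^{1/2}.
\end{align*}
Some dilution jump between two of the states in (\ref{eq:pi}) changes $p$ by at least $M/n$. The left side is therefore at least $M^2/\Gamma$. We conclude that $M\le\Gamma\pi(|Lp|)$.

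\textit{Step 3: the transient law is nearly stationary.} Fix $x\in\K$ and $t>0$, and let $\nu$ be the law of $S(t)$ from $x$. Put $\varphi_s=P_{t-s}p$. The backward and forward equations give $L\varphi_s=P_{t-s}Lp$. Hence
\begin{equation*}
t\,\nu(Lp)=\E_x\int_0^tL\varphi_s(S(s))\,ds.
\end{equation*}
The martingale $\varphi_s(S(s))$ is square integrable, and its variance at time $t$ is
\begin{equation*}
\E_x\int_0^t\sum_j\big[a_j(\varphi_s(\cdot+\gamma_j)-\varphi_s)^2\big](S(s))\,ds\le\nu(p^2).
\end{equation*}
By (\ref{eq:h}), $\E_x\sum_ja_j(S(s))\le CN$ and $\nu(p^2)\le\Gamma M^2$. The Cauchy--Schwarz inequality gives $t|\nu(Lp)|\le\Gamma M\sqrt t$. With Step 2, we obtain
\begin{equation}
|\nu(Lp)|\le\zeta\,\pi(|Lp|),\qquad\zeta=\Gamma/\sqrt t.
\label{eq:hb}
\end{equation}
This holds for all $p\in\Pol_n$, because $L$ annihilates constants.

\textit{Step 4: an exact correction.} By (\ref{eq:hb}) and the Hahn--Banach theorem in $L^1(\pi)$, there is a function $\psi$ with $|\psi|\le1$ and $\zeta\pi(\psi Lp)=-\nu(Lp)$ for all $p\in\Pol_n$. The measure $\nu+\zeta(1+\psi)\pi$ is nonnegative, has mass in $[1,1+2\zeta]$, and annihilates $L\Pol_n$. Its normalization $Q$ is a realizable solution of order $n$ that is constant in time. So $Q$ is admissible, and $|Q(f)-\nu(f)|\le C\zeta$.

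The CME started from $Q$ has $\E_Qf(S(s))\to\pi(f)$, by dominated convergence. Hence $|Q(f)-\pi(f)|\le\rho_n(\infty)\le\varepsilon$, and
\begin{equation*}
|P_tf(x)-\pi(f)|\le\varepsilon+\Gamma/\sqrt t.
\end{equation*}
This proves (ii). The equivalence follows from (i) and (ii), since $n=o(N)$ implies $n\log(eN/n)=o(N)$.

\begin{thebibliography}{99}

\bibitem{gillespie} D. T. Gillespie, ``A rigorous derivation of the chemical master equation,'' \emph{Physica A}, vol. 188, pp. 404--425, 1992.

\bibitem{whittle} P. Whittle, ``On the use of the normal approximation in the treatment of stochastic processes,'' \emph{J. Roy. Statist. Soc. B}, vol. 19, pp. 268--281, 1957.

\bibitem{singh} A. Singh and J. P. Hespanha, ``Approximate moment dynamics for chemically reacting systems,'' \emph{IEEE Trans. Autom. Control}, vol. 56, pp. 414--418, 2011.

\bibitem{smadbeck} P. Smadbeck and Y. N. Kaznessis, ``A closure scheme for chemical master equations,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 110, pp. 14261--14265, 2013.

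\bibitem{bronstein} L. Bronstein and H. Koeppl, ``A variational approach to moment-closure approximations for the kinetics of biomolecular reaction networks,'' arXiv:1709.02963.

\bibitem{schnoerr} D. Schnoerr, G. Sanguinetti, and R. Grima, ``Validity conditions for moment closure approximations in stochastic chemical kinetics,'' arXiv:1407.8316.

\bibitem{rmc} M. Naghnaeian and D. Del Vecchio, ``Robust moment closure method for the chemical master equation,'' arXiv:1707.00178.

\bibitem{grima} R. Grima, ``A study of the accuracy of moment-closure approximations for stochastic chemical kinetics,'' \emph{J. Chem. Phys.}, vol. 136, 154105, 2012.

\bibitem{ghusinga} K. R. Ghusinga, C. A. Vargas-Garcia, A. Lamperski, and A. Singh, ``Bounds on stationary moments in stochastic chemical kinetics,'' arXiv:1612.09518.

\bibitem{kuntz} J. Kuntz, P. Thomas, G.-B. Stan, and M. Barahona, ``Rigorous bounds on the stationary distributions of the chemical master equation via mathematical programming,'' arXiv:1702.05468.

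\bibitem{dowdy} G. R. Dowdy and P. I. Barton, ``Dynamic bounds on stochastic chemical kinetic systems using semidefinite programming,'' arXiv:1802.04409.

\bibitem{deuflhard} P. Deuflhard, W. Huisinga, T. Jahnke, and M. Wulkow, ``Adaptive discrete Galerkin methods applied to the chemical master equation,'' \emph{SIAM J. Sci. Comput.}, vol. 30, pp. 2990--3011, 2008.

\bibitem{engblom} S. Engblom, ``Spectral approximation of solutions to the chemical master equation,'' \emph{J. Comput. Appl. Math.}, vol. 229, pp. 208--221, 2009.

\bibitem{bal} G. Bal, S. Ma, S. Zhang, and Z. Zhang, ``Convergence analysis of a recursive polynomial chaos moment closure for stochastic differential equations on the torus,'' arXiv:2612.30245.

\bibitem{fawzi} H. Fawzi and O. Fawzi, ``Convergence of linear programming hierarchies for Gibbs states of spin systems,'' arXiv:2506.06125.

\bibitem{draief} M. Draief and M. Vojnovi\'c, ``Convergence speed of binary interval consensus,'' \emph{SIAM J. Control Optim.}, vol. 50, pp. 1087--1109, 2012.

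\bibitem{paturi} R. Paturi, ``On the degree of polynomials that approximate symmetric Boolean functions,'' in \emph{Proc. 24th ACM Symp. Theory of Computing}, 1992, pp. 468--474.

\bibitem{meyn} S. P. Meyn and R. L. Tweedie, ``Stability of Markovian processes III: Foster--Lyapunov criteria for continuous-time processes,'' \emph{Adv. Appl. Probab.}, vol. 25, pp. 518--548, 1993.

\bibitem{foias} C. Foias and R. Temam, ``Gevrey class regularity for the solutions of the Navier--Stokes equations,'' \emph{J. Funct. Anal.}, vol. 87, pp. 359--369, 1989.

\bibitem{cr} D. Coppersmith and T. J. Rivlin, ``The growth of polynomials bounded at equally spaced points,'' \emph{SIAM J. Math. Anal.}, vol. 23, pp. 970--983, 1992.

\bibitem{bcwz} H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka, ``Bounds for small-error and zero-error quantum algorithms,'' in \emph{Proc. 40th IEEE Symp. Foundations of Computer Science}, 1999, pp. 358--368.

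\end{thebibliography}

\end{document}
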